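\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\PP}{\mathbb P}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Ec}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title[Counting Systems That Fit Partial Trajectories]{Counting the Linear Systems That Fit Partial Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An unknown matrix $A\in\R^{n\times n}$ and an unknown rank-$r$ matrix $X_0\in\R^{n\times m}$ are observed through a fixed set of entries of $A^tX_0$, $t=0,\ldots,T$. We ask how many pairs produce the same data as a generic pair. For every sampling pattern and rank, the number of complex solutions can be finite and larger than one only at the first locally identifiable horizon. For $n\geq12$ and $3\leq r\leq n$, its largest finite value over problems with at most $n$ coordinates, at most $n$ trajectories and rank at most $r$ is $(2n/r)^{\Theta(nr)}$. Real solutions attain this order on an open set of systems. When $X_0$ has full rank and $T=n-1$, we determine the number for every pattern. If the sampling graph is connected and has a single cycle, of length $2\ell\geq6$, it is the total number of derangements of $n$-element multisets on $\ell$ letters. We also show that global identifiability over $\R$ is not a generic property. Finally, for the patterns in our lower bound and an open set of rapidly decaying systems, the extra solutions give rise to spurious local minima of the unregularized least-squares loss at every longer horizon.
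\end{abstract}

\maketitle

\section{Introduction}

A linear system is often studied by running it several times and recording a few state coordinates in each run. The unrecorded coordinates still enter the dynamics, so fitting a model to the records means solving polynomial equations. Such equations can have several isolated solutions. Each may pass a Jacobian test and reproduce the data exactly while making different predictions.

Gong~\cite{Gong} recently formulated the problem as follows. A matrix $A\in\R^{n\times n}$ and a matrix of initial states $X_0\in\R^{n\times m}$ of known rank $r$ are to be recovered from
\begin{equation}\label{eq:model}
(A^tX_0)_{ki},\qquad (k,i)\in\Omega,\quad t=0,\ldots,T,
\end{equation}
where the sampling pattern $\Omega$ does not change with time. It is shown there that one point of maximal Jacobian rank certifies generic local identifiability. Global identifiability is characterized when $r$ trajectories with independent initial states are observed in full.

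Our question concerns the gap between these two results: \emph{when the Jacobian test succeeds, how many systems fit the data?} We show that the number can be superexponential in $n$ even at rank three, and that it drops to one after a single further time step. For full-rank initial states and $T=n-1$ it has a closed form.

\subsection{Main contributions}
Let $\nu(T)$ be the number of complex pairs that have the same data as a generic pair.
\begin{enumerate}[leftmargin=2em]
\item For every pattern and rank, $\nu(T)<\infty$ implies $\nu(T+1)=1$ (Theorem~\ref{thm:step}). A rank certificate at horizon $T$ therefore certifies generic global identifiability at horizon $T+1$, with no fully observed trajectory.
\item Let $n\geq12$ and $3\leq r\leq n$. Over problems with at most $n$ coordinates, at most $n$ trajectories and rank at most $r$, the largest finite value of $\nu$ is $(2n/r)^{\Theta(nr)}$ (Corollary~\ref{cor:order}). The lower bound counts real solutions on an open set of systems.
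\item For $r=\min\{n,m\}$ we compute $\nu(n-1)$ for every pattern (Theorem~\ref{thm:exact}). One pattern has exactly one real solution on one open set of systems and exactly nine on another (Corollary~\ref{cor:real}).
\item For the patterns in the lower bound and an open set of rapidly decaying systems, each constructed extra solution yields a spurious local minimum of the unregularized least-squares loss at every longer horizon (Theorem~\ref{thm:minima}).
\end{enumerate}

\subsection{Related work}
\subsubsection{Identifiability of dynamical models}
The closest work is~\cite{Gong}, whose model and notions of identifiability we adopt. Gross, Meshkat and Shiu~\cite{GMS} introduced the term \emph{identifiability degree} for compartmental models and showed that it equals $(n-1)!$ for a cycle model. In their setting the matrix is sparse and the whole input--output behavior is known. Here $A$ is unstructured, and the ambiguity comes from the finite length of the record.

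Hong, Ovchinnikov, Pogudin and Yap~\cite{HOPY} use rank computations to decide how many Taylor coefficients of the output of a differential model suffice to test global identifiability. The data~\eqref{eq:model} are derivatives at zero of solutions of $\dot X=AX$. The proof of Theorem~\ref{thm:step} applies that differential-algebraic mechanism to the present model, and we do not claim the mechanism as new. Our main results are the counts. We also use the realization argument of Ho and Kalman~\cite{HK}.

\subsubsection{Completion and tensor decomposition}
In an eigenbasis of $A$, the data are sampled fibers of a tensor with a Vandermonde factor. S{\o}rensen and De Lathauwer~\cite{SD} give uniqueness conditions for fiber sampling by reducing it to matrix completion; see~\cite{KTT} for the graph theory of rank-one completion. Lemmas~\ref{lem:rankone} and~\ref{lem:prony} are routine versions of these ideas, combined with Prony's method.

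Numbers of decompositions of generic tensors and polynomial vectors have been studied by geometric and numerical methods in~\cite{AGMO,HOOS}. Our exact count uses a twist of Schwarzenberger's secant bundles~\cite{Schw}. Derangements of a fixed multiset are known to give the maximal number of regular totally mixed Nash equilibria of a game~\cite{MM}. We know of no earlier counts for the model~\eqref{eq:model}.

\subsection{Paper organization}
Section~\ref{sec:setting} defines $\nu$ and introduces modal coordinates. Section~\ref{sec:critical} locates and bounds the ambiguity, Section~\ref{sec:exact} gives the exact counts, and Section~\ref{sec:loss} treats the least-squares loss. All proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

Fix $n\geq2$, $1\leq r\leq\min\{n,m\}$ and $\Omega\subseteq[n]\times[m]$, where $[n]=\{1,\ldots,n\}$. We write $X$ for $X_0$, and $P_\Omega(X)\in\C^\Omega$ for the entries of $X$ indexed by $\Omega$.

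\subsection{Observation map and identifiability degree}
The parameter space
\[
\Theta=\C^{n\times n}\times\{X\in\C^{n\times m}:\rank X=r\}
\]
is a smooth irreducible variety of dimension
\[
d=n^2+D,\qquad D=r(n+m-r).
\]
Let $\Theta_\R$ be its set of real points. Define
\[
y_t(A,X)=P_\Omega(A^tX),\qquad \Psi_T=(y_0,\ldots,y_T).
\]
The \emph{solutions} for $\theta\in\Theta$ at horizon $T$ are the points of the fiber $\Psi_T^{-1}(\Psi_T(\theta))$. A real pair is \emph{globally identifiable} if it is its only real solution, and \emph{locally identifiable} if it is isolated among its real solutions. A property is \emph{generic} if it holds outside a proper closed subvariety. It then holds for almost every real pair.

\begin{definition}
The identifiability degree $\nu(T)\in\{1,2,\ldots,\infty\}$ is the number of solutions for a generic $\theta\in\Theta$ at horizon $T$.
\end{definition}

Let $\K$ be the function field of $\Theta$, and let $\K_T$ be the subfield generated over $\C$ by the entries of $\Psi_T$. We use two standard facts about morphisms of complex varieties~\cite[Chapter~3]{Mum}.
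\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item The degree $\nu(T)$ is finite if and only if the differential of $\Psi_T$ is injective at some point, or equivalently at a generic point. In that case $\nu(T)=[\K:\K_T]$.
\item A dense Zariski-open subset of $\Theta$ meets a generic fiber in a dense subset of that fiber. In particular, it contains the whole fiber when $\nu(T)<\infty$.
\end{enumerate}
Thus $\nu(T)<\infty$ means that a rank certificate in the sense of~\cite{Gong} exists. By the constant-rank theorem, this is equivalent to generic local identifiability. If $\nu(T)=1$, a generic real pair is globally identifiable.

\subsection{Sampling graph and modal coordinates}
The \emph{sampling graph} $G$ is the bipartite graph whose vertices are the $n$ coordinates and the $m$ trajectories, and whose edge set is $\Omega$.

Let $\Theta^\circ$ consist of the pairs for which $A=Q\diag(\lambda)Q^{-1}$ has distinct eigenvalues and neither $Q$ nor $W=Q^{-1}X$ has a zero entry. This set is dense and Zariski open. We scale the first row of $Q$ to consist of ones. The \emph{modal coordinates} $(\lambda,Q,W)$ are then unique up to the order of the eigenvalues, and they parametrize $\Theta^\circ$ locally. The data become
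\begin{equation}\label{eq:modal}
y_t=\sum_{j=1}^n\lambda_j^tc_j,\qquad c_j=(Q_{kj}W_{ji})_{(k,i)\in\Omega}.
\end{equation}
We call the $c_j$ \emph{amplitudes}. For a cycle $C$ of $G$ with consecutive edges $e_1,\ldots,e_{2\ell}$, define the irreducible form
\[
F_C(c)=c(e_1)c(e_3)\cdots c(e_{2\ell-1})-c(e_2)c(e_4)\cdots c(e_{2\ell}).
\]

\begin{lemma}\label{lem:rankone}
Let $G$ be connected. The map $(p,w)\mapsto P_\Omega(pw^\top)$, on vectors without zero entries and with $p_1=1$, is a bijection onto the set of $c\in(\C\setminus\{0\})^\Omega$ such that $F_C(c)=0$ for every cycle $C$.
\end{lemma}

\begin{lemma}\label{lem:prony}
If $\nu(T)<\infty$ for some $T$, then $G$ is connected and $\nu(n)=1$.
\end{lemma}

\section{The critical horizon and the size of the ambiguity}\label{sec:critical}

We first show that a finite ambiguity is confined to one horizon. We then determine how large it can be.

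\subsection{From local to global identifiability}
When some horizon satisfies $\nu(T)<\infty$, we call the smallest such horizon \emph{critical} and denote it by $T_*$.

\begin{theorem}\label{thm:step}
For all $n,m,r$ and $\Omega$, if $\nu(T)<\infty$, then $\nu(T+1)=1$. Hence $\nu(T)=\infty$ for $T<T_*$ and $\nu(T)=1$ for $T>T_*$.
\end{theorem}

\subsection{Bounds at the critical horizon}

\begin{theorem}\label{thm:upper}
For all $n,m,r$ and $\Omega$, if $\nu(T)<\infty$, then
\[
\nu(T)\leq(\mathrm e^2n)^n\,2^D\binom{n^2+D}{D},\qquad D=r(n+m-r).
\]
\end{theorem}

The lower bound comes from patterns in which one reference coordinate is observed in every trajectory and each other coordinate is observed in two.

\begin{theorem}\label{thm:lower}
Let $r\geq3$, $q\geq1$ and $\eta\geq\max\{4,r-2\}$ be integers. Let
\[
n=(2q+1)\eta,\qquad m\geq r+q,\qquad T=(q+1)\eta-1.
\]
There are a pattern with $|\Omega|=m+2(n-1)$ and $T_*=T$, and a nonempty open subset of $\Theta_\R$, such that every pair in this subset has at least
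\begin{equation}\label{eq:R}
R=\binom{(q+1)\eta}{\eta}^{q(r-2)}
\end{equation}
real solutions at horizon $T$. The differential of $\Psi_T$ is injective at each of these solutions.
\end{theorem}

For example, $q=\eta=4$ gives a pattern with $n=36$, $m=10$ and $r=6$. On an open set of systems, more than $10^{58}$ real pairs fit the data through time $19$. Generically, only one fits the data through time $20$.

The two bounds agree up to a constant in the exponent. Let $\nu_{\max}(n,r)$ be the largest finite identifiability degree over all patterns and horizons with at most $n$ coordinates, at most $n$ trajectories and rank at most $r$.

\begin{corollary}\label{cor:order}
For $n\geq12$ and $3\leq r\leq n$,
\[
(2n/r)^{nr/80}\leq\nu_{\max}(n,r)\leq(2n/r)^{10nr}.
\]
For some problem in this class, the lower bound holds for the number of real solutions on a nonempty open set of real pairs.
\end{corollary}

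\section{Exact counts for full-rank initial states}\label{sec:exact}

In this section $r=\min\{n,m\}$, so $d=n(n+m)$. We take $T=n-1$. By Lemma~\ref{lem:prony}, this is the last horizon at which a finite ambiguity can occur.

\subsection{The derangement formula}
For $\ell\geq2$, define $N_\ell(n)$ by
\begin{equation}\label{eq:gf}
\sum_{n\geq0}N_\ell(n)u^n=\frac1{(1+u)^{\ell-1}\bigl(1-(\ell-1)u\bigr)}.
\end{equation}
The denominator is $\det(I-u(J-I))$, where $J$ is the $\ell\times\ell$ matrix of ones. By MacMahon's master theorem~\cite{Mac}, $N_\ell(n)$ counts the words in $[\ell]^n$ that differ in every position from their nondecreasing rearrangement. These are the derangements of all $n$-element multisets on $\ell$ letters. The denominator also equals $1-\sum_{k\geq2}(k-1)\binom\ell ku^k$. Thus $N_\ell(0)=1$ and
\begin{equation}\label{eq:rec}
N_\ell(n)=\sum_{k=2}^{\min\{\ell,n\}}(k-1)\binom\ell kN_\ell(n-k),\qquad n\geq1.
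\end{equation}
For $n\geq2$, it follows that $N_\ell(n)=0$ exactly when $\ell=2$ and $n$ is odd.

\begin{theorem}\label{thm:exact}
Let $r=\min\{n,m\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $G$ is disconnected or is a tree, then $\nu(n-1)=\infty$.
\item If $G$ is connected and has exactly one cycle, of length $2\ell$, then
\[
\nu(n-1)=N_\ell(n),
\]
except that $\nu(n-1)=\infty$ when $\ell=2$ and $n$ is odd.
\item If $G$ is connected and has more than one cycle, then $\nu(n-1)=1$.
\end{enumerate}
\end{theorem}

In case (ii) the count does not depend on $m$ or on the trees attached to the cycle. Its first values are as follows.
\[
\begin{array}{c|cccccc}
n&3&4&5&6&7&8\\\hline
\ell=2&\infty&1&\infty&1&\infty&1\\
\ell=3&2&9&12&31&54&117\\
\ell=4&&39&96&316&912&2781\\
\ell=5&&&404&1700&6680&26885
\end{array}
\]
The first row is the classical realization problem for a finite sequence of $2\times2$ matrices.

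The theorem rests on a count for exponential sums whose amplitudes lie on a hypersurface. Let $F$ be an irreducible form of degree $\ell\geq2$ on $\C^p$. An \emph{$F$-decomposition} of $y=(y_0,\ldots,y_{n-1})\in(\C^p)^n$ is a set $\{(\lambda_j,c_j)\}_{j=1}^n$ with distinct \emph{nodes} $\lambda_j\in\C$ such that
\begin{equation}\label{eq:decomp}
\sum_{j=1}^n\lambda_j^tc_j=y_t\quad(0\leq t<n),\qquad F(c_j)=0\quad(j\in[n]).
\end{equation}
Given $y$, it is determined by its \emph{node polynomial} $\chi(z)=\prod_j(z-\lambda_j)$. As $y$ varies, these sets form an irreducible variety $\mathcal D_n$ of dimension $np$. Let $\sigma_n:\mathcal D_n\to(\C^p)^n$ send a decomposition to its data.

\begin{proposition}\label{prop:count}
Let $F$ be an irreducible form of degree $\ell\geq2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item A generic $y\in(\C^p)^n$ has exactly $N_\ell(n)$ $F$-decompositions.
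\item If $\ell=2$, the node polynomials of any $y$ are the squarefree members of an affine subspace, possibly empty, of the monic polynomials of degree $n$. If $n$ is odd and $y$ is the image of a generic point of $\mathcal D_n$, this subspace is a line.
\end{enumerate}
\end{proposition}

\subsection{Real solutions}

\begin{corollary}\label{cor:real}
In the setting of Theorem~\ref{thm:exact}\textup{(ii)}, let $T=n-1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $N_\ell(n)$ is positive and even, almost every real pair is locally but not globally identifiable.
\item If $n=4$ and $\ell=3$, there is a nonempty open set of real pairs with exactly one real solution, and another with exactly nine.
\end{enumerate}
\end{corollary}

\begin{remark}
The smallest instance of \textup{(i)} has $n=m=3$ and observes the off-diagonal entries of $X$, $AX$ and $A^2X$. Almost every real pair then shares its data with exactly one other pair. By \textup{(ii)}, global identifiability over $\R$ can hold on one open set and fail on another. In contrast, global rigidity of bar frameworks is a generic property~\cite{GHT}.
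\end{remark}

\section{Consequences for least-squares recovery}\label{sec:loss}

The numerical method of~\cite{Gong} applies Adam to a regularized least-squares loss. For a true pair $\theta$ and a horizon $H$, the unregularized loss is, up to a constant factor,
\[
\mathcal L_H(A,X)=\sum_{t=0}^H\|P_\Omega(A^tX)-y_t(\theta)\|_2^2,\qquad(A,X)\in\Theta_\R.
\]
Observations beyond the critical horizon generically remove the extra zeros of this function. They need not remove the wells around those zeros.

\begin{theorem}\label{thm:minima}
Take the pattern, horizon $T$ and number $R$ of Theorem~\ref{thm:lower}. There are a nonempty open set $\mathcal U\subset\Theta_\R$ and disjoint closed coordinate balls $B_1,\ldots,B_{R-1}\subset\Theta_\R$ with the following property. For every $\theta\in\mathcal U$ and every $H>T$, the pair $\theta$ is the only zero of $\mathcal L_H$, and
\[
0<\min_{B_s}\mathcal L_H<\min_{\partial B_s}\mathcal L_H,\qquad s=1,\ldots,R-1.
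\]
In particular, $\mathcal L_H$ has at least $R-1$ local minimizers that are not global.
\end{theorem}

\begin{remark}
These points remain local minimizers when $X$ is written as a product of rank-$r$ factors. The set $\mathcal U$ is obtained by making $A$ small, so the theorem concerns rapidly decaying systems. It does not estimate how often a randomly initialized method reaches these minimizers.
\end{remark}

\appendix

\section{Proofs of the preliminary and local-to-global results}

\begin{proof}[Proof of Lemma~\ref{lem:rankone}]
Each vertex of a cycle meets one edge of each monomial of $F_C$. Hence $F_C$ vanishes on $P_\Omega(pw^\top)$. Conversely, the condition $p_1=1$ and the values of $c$ on a spanning tree determine unique vectors $p,w$. Any other edge $(k,i)$ closes a cycle $C$ with the tree, and $F_C(c)=0$ forces $c(k,i)=p_kw_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prony}]
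Suppose that $G$ is disconnected, and choose a component. For $s\neq0$, let $\Delta_s\in\C^{n\times n}$ and $\widehat\Delta_s\in\C^{m\times m}$ be diagonal, with entry $s$ at the vertices of this component and $1$ elsewhere. The pairs $(\Delta_sA\Delta_s^{-1},\Delta_sX\widehat\Delta_s^{-1})$ have the same data at all times. They are distinct when $X$ has no zero entry, so $\nu(T)=\infty$ for every $T$.

Now let $G$ be connected. The vectors $y_0,\ldots,y_{n-1}$ are linearly independent when $A$ is diagonal with distinct entries and $X$ has no zero entry, because every coordinate lies on an edge. They are therefore independent for a generic $\theta\in\Theta^\circ$.

Let $(\widetilde A,\widetilde X)$ be a solution for such a $\theta$ at horizon $n$, and let $\sum_ta_tz^t$ be the characteristic polynomial of $\widetilde A$. The Cayley--Hamilton theorem gives $\sum_ta_ty_t=0$. Only one monic polynomial of degree $n$ has this property, so $\widetilde A$ and $A$ have the same distinct eigenvalues. Inverting the Vandermonde system~\eqref{eq:modal} shows that the amplitudes agree. They have no zero entries, so the second pair also lies in $\Theta^\circ$. By Lemma~\ref{lem:rankone}, the pairs are equal.
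\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
The flow $(A,X)\mapsto(A,\exp(sA)X)$ preserves $\Theta$. Its polynomial vector field $(0,AX)$ therefore defines a derivation $\partial$ of $\K$. Since $\partial y_t=y_{t+1}$, we have $\partial\K_T\subseteq\K_{T+1}$.

Let $f\in\K_{T+1}$. By (F1), $f$ has a minimal polynomial $\sum_ib_iz^i$ over $\K_T$. Applying $\partial$ to $\sum_ib_if^i=0$ gives
\[
\partial f=-\frac{\sum_i(\partial b_i)f^i}{\sum_iib_if^{i-1}}\in\K_{T+1}.
\]
The denominator is nonzero by minimality. Thus $\K_{T+1}$ is closed under $\partial$ and contains the entries of every $y_t$. By Lemma~\ref{lem:prony} and (F1), $\K_n=\K$. Hence $\K_{T+1}=\K$.
\end{proof}

\section{Proofs of the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:prony}, we may assume $T\leq n$. Where the first $r$ columns of $X$ are independent, write
\begin{equation}\label{eq:chart}
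W=U\,[\,I_r\ \ V\,],\qquad U\in\C^{n\times r},\quad V\in\C^{r\times(m-r)}.
\end{equation}
Divide the variables into three groups: $\lambda$, the last $n-1$ rows of $Q$, and $(U,V)$. Their sizes are $n$, $n^2-n$ and $D$. By~\eqref{eq:modal}, each measurement has degree at most $n$, $1$ and $2$ in these groups.

Choose $d$ measurements whose differentials are generically independent. By (F2), every solution for a generic pair lies in $\Theta^\circ$ and in the chart~\eqref{eq:chart}, and these differentials are independent there. Each solution thus gives $n!$ nonsingular roots of a square polynomial system, one for each order of the eigenvalues.

The multihomogeneous B\'ezout theorem~\cite[Chapter~8]{SW} bounds the number of such roots by the coefficient of $x_1^nx_2^{n^2-n}x_3^D$ in $(nx_1+x_2+2x_3)^d$. Therefore
\[
n!\,\nu(T)\leq\binom dD\binom{n^2}{n}n^n2^D.
\]
The result follows from $\binom{n^2}{n}\leq(\mathrm en)^n$ and $n^n\leq\mathrm e^nn!$.
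\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $h=q\eta$. Then $n=2h+\eta$ and $T+1=h+\eta=n-h$. Also $r\leq\eta+2\leq T+1\leq n$.

\smallskip\noindent\emph{Step 1: the pattern.}
Observe coordinate $1$ in every trajectory. For $3\leq i\leq r$ and $a\in[q]$, choose distinct coordinates $k(i,a)\neq1$, and observe $k(i,a)$ in trajectories $i$ and $r+a$. Let $\mathcal I$ be the set of coordinates not of the form $k(i,a)$, and observe those in $\mathcal I\setminus\{1\}$ in trajectories $1$ and $2$. Then $|\Omega|=m+2(n-1)$ and $|\mathcal I|\geq n-h>n/2$.

Use the variables $(\lambda,Q,U,V)$ of~\eqref{eq:chart}. Formula~\eqref{eq:modal} defines the measurements as polynomials on the whole space $\C^d$ of these variables. Let $\xi$ consist of columns $3,\ldots,r$ of $U$ and the rows $k(i,a)$ of $Q$. Let $\zeta$ consist of the other variables. Let $\Gamma(\xi,\zeta)$ collect the measurements on the edges
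\begin{equation}\label{eq:edges}
(1,i),\qquad(k(i,a),r+a),\qquad(k(i,a),i)\qquad(3\leq i\leq r,\ a\in[q]).
\end{equation}
The number of entries of $\Gamma$ is
\[
(r-2)(2q+1)(T+1)=(r-2)(q+1)n=\dim\xi.
\]
Every other measurement is a function of $(\Gamma,\zeta)$. Indeed, those on $\mathcal I\times\{1,2\}$ depend only on $\zeta$. Those on $(1,i)$ with $i>r$ are linear combinations, with coefficients in $V$, of those on $(1,1),\ldots,(1,r)$.

\smallskip\noindent\emph{Step 2: a fiber with $R$ real points.}
Let $\pi$ be a monic polynomial of degree $h+\eta$ with simple real roots. For distinct small real numbers $\tau_1,\ldots,\tau_q$, the polynomials $\pi_a=\pi-\tau_a$ have simple real roots, and no two share a root. Choose distinct real $\lambda_1,\ldots,\lambda_n$ that avoid these roots. Put $\chi=\prod_j(z-\lambda_j)$ and
\[
[f]=\bigl(f(\lambda_j)/\chi'(\lambda_j)\bigr)_{j=1}^n,\qquad
\mathsf Mx=\Bigl(\sum_j\lambda_j^tx_j\Bigr)_{t=0}^T.
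\]
The map $f\mapsto[f]$ identifies the polynomials of degree less than $n$ with $\C^n$. Lagrange interpolation gives $\sum_j[f]_j=0$ when $\deg f\leq n-2$. Since $\ker\mathsf M$ has dimension $h$, we obtain
\begin{equation}\label{eq:ker}
\ker\mathsf M=\{[f]:\deg f<h\}.
\end{equation}
For a polynomial $f$ of degree at most $2h$, it follows that
\begin{equation}\label{eq:div}
\mathsf M[f/\pi_a]=0\quad\Longleftrightarrow\quad\pi_a\mid f.
\end{equation}
To see this, note that the left side says that $f=\pi_a\gamma$ at every $\lambda_j$ for some $\gamma$ of degree less than $h$. Both sides of this equality have degree less than $n$, so they are equal as polynomials. Conversely, if $\pi_a\mid f$, the quotient has degree at most $h-\eta$.

Choose a real $\zeta_0$ with these $\lambda_j$ and with $[\pi]$ and $[1]$ as the first two columns of $U$. Choose its part $V$ so that column $r+a$ of $W$ is $[\pi]-\tau_a[1]=[\pi_a]$. Write column $i$ of $U$ as $[f_i]$ for $i\geq3$, and write
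\[
Q_{k(i,a),j}=g_{ia}(\lambda_j)/\pi_a(\lambda_j).
\]
The polynomials $f_i,g_{ia}$, of degree less than $n$, are linear coordinates for $\xi$. The measurements on the edges~\eqref{eq:edges} are
\[
\mathsf M[f_i],\qquad\mathsf M[g_{ia}],\qquad\mathsf M[f_ig_{ia}/\pi_a].
\]
Let $\Gamma_0$ assign to these the values $\mathsf M[z^h]$, $\mathsf M[z^h]$ and $0$. By~\eqref{eq:ker} and~\eqref{eq:div}, $\Gamma(\xi,\zeta_0)=\Gamma_0$ holds exactly when all $f_i$ and $g_{ia}$ are monic of degree $h$ and
\[
\pi_a\mid f_ig_{ia}\qquad(3\leq i\leq r,\ a\in[q]).
\]
For each $(i,a)$, choose a set $S_{ia}$ of $\eta$ roots of $\pi_a$. Let $f_i$ have the $h$ roots $\bigcup_aS_{ia}$, and let $g_{ia}$ have the $h$ roots of $\pi_a$ outside $S_{ia}$. This gives $R$ distinct real points of the fiber.

\smallskip\noindent\emph{Step 3: these points are nonsingular.}
Let $(\dot f_i,\dot g_{ia})$ lie in the kernel of $\partial\Gamma/\partial\xi$ at one of these points. By~\eqref{eq:ker} and~\eqref{eq:div}, all $\dot f_i$ and $\dot g_{ia}$ have degree less than $h$, and
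\[
\pi_a\mid\dot f_ig_{ia}+f_i\dot g_{ia}.
\]
On $S_{ia}$ we have $f_i=0$ and $g_{ia}\neq0$, so $\dot f_i=0$ there. Thus $\dot f_i$ has $h$ roots and is zero. At the other $h$ roots of $\pi_a$ we have $f_i\neq0$, so $\dot g_{ia}$ is zero as well. The map
\[
\Xi(\xi,\zeta)=(\Gamma(\xi,\zeta),\zeta)
\]
is therefore a local diffeomorphism at all $R$ points. In particular, its generic complex fiber is finite.

\smallskip\noindent\emph{Step 4: the degree is finite.}
We show that generic data determine $\zeta$ up to the order of the eigenvalues. Let $\Lambda=\diag(\lambda)$ and $b=\lceil n/2\rceil$. Let $Q_{\mathcal I}$ consist of the rows of $Q$ in $\mathcal I$, and let $U_{12}$ consist of the first two columns of $U$. Set
\[
O=\begin{bmatrix}Q_{\mathcal I}\\Q_{\mathcal I}\Lambda\end{bmatrix},\qquad
K=\begin{bmatrix}U_{12}&\Lambda U_{12}&\cdots&\Lambda^{b-1}U_{12}\end{bmatrix}.
\]
Both matrices have rank $n$ generically. Indeed, they contain $n\times n$ Vandermonde matrices when the rows of $Q_{\mathcal I}$ are $(\lambda_j^{2s})_j$, $0\leq s<|\mathcal I|$, and the columns of $U_{12}$ are $(1)_j$ and $(\lambda_j^b)_j$.

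Since $\eta\geq4$, we have $b+1\leq T$. All entries of $OK$ and $O\Lambda K$ are therefore measurements. Any other solution in $\Theta^\circ$ and in the chart~\eqref{eq:chart} satisfies
\[
\widetilde O=OE,\qquad\widetilde K=E^{-1}K,\qquad\widetilde\Lambda=E^{-1}\Lambda E
\]
for an invertible $E$, as in~\cite{HK}. Because $\Lambda$ has distinct diagonal entries, $E$ has one nonzero entry in each row and column. The first rows of $O$ and $\widetilde O$ consist of ones, so $E$ is a permutation matrix.

The measurements of coordinate $1$ form the matrix $\mathsf MU[\,I_r\ \ V\,]$, where $\mathsf M$ is now formed from the generic $\lambda$. As $r\leq T+1\leq n$, the matrix $\mathsf MU$ has rank $r$ generically. Hence $V$ is determined too. After reordering, all solutions considered lie in one generic fiber of $\Xi$. By (F2), $\nu(T)<\infty$.

\smallskip\noindent\emph{Step 5: an open set of real pairs.}
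Over a small real ball around $(\Gamma_0,\zeta_0)$, the map $\Xi$ has $R$ inverse branches. They are diffeomorphisms onto disjoint open subsets of $\R^d$. Outside a proper subvariety of $\C^d$, the variables define a pair in $\Theta^\circ$ at which the differential of $\Psi_T$ is injective. The preimage of this subvariety under each branch is closed and nowhere dense. We may therefore pass to a smaller ball, with a different center if necessary, on which all branches avoid it.

Over each point of this ball, the branches give $R$ real pairs with equal data, by Step~1. They have the same ordered eigenvalues and different modal coordinates, so they are distinct. The image of one branch is the required open subset of $\Theta_\R$. Finally, $1<R\leq\nu(T)<\infty$, so $T=T_*$ by Theorem~\ref{thm:step}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Put $x=2n/r\geq2$. The bound of Theorem~\ref{thm:upper} increases with $n$ and $D$, and $D\leq2nr$ throughout the class. We have
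\[
2^{2nr}\binom{n^2+2nr}{2nr}\leq(3\mathrm en/r)^{2nr}\leq x^{8nr}.
\]
Also $\mathrm e^2\leq x^r$ and $n=rx/2\leq x^r$, so $(\mathrm e^2n)^n\leq x^{2nr}$. This proves the upper bound.

For the lower bound, set $r_0=\min\{r,\lfloor n/3\rfloor+2\}$ and $\eta=\max\{4,r_0-2\}$. Then $r_0-2\geq r/4$ and $\eta\leq\min\{n/3,4r/3\}$. Let $q\geq1$ be the largest integer with $(2q+1)\eta\leq n$. From $n<(2q+3)\eta$ we obtain
\[
q\eta\geq\frac n5,\qquad q+1\geq\frac{2n}{5\eta}\geq\frac{3n}{10r},\qquad(q+1)^4\geq8(q+1)\geq x.
\]
Apply Theorem~\ref{thm:lower} with rank $r_0$ and with $r_0+q\leq n/3+2+n/8\leq n$ trajectories. Since $\binom{(q+1)\eta}{\eta}\geq(q+1)^\eta$, it gives
\[
R\geq(q+1)^{q\eta(r_0-2)}\geq(q+1)^{nr/20}\geq x^{nr/80}.\qedhere
\]
\end{proof}

\section{Proofs of the exact counts}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Call a decomposition \emph{nondegenerate} if the square system~\eqref{eq:decomp} has a nonsingular Jacobian there. Since $\dim\mathcal D_n=np$, a generic $y$ has finitely many decompositions. They are all nondegenerate, by generic smoothness and because $dF\neq0$ at a generic zero of $F$. We bound their number above by a Chern number, and then construct that many.

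\smallskip\noindent\emph{Step 1: decompositions as zeros of a section.}
Let $\PP^n$ parametrize the nonzero polynomials $\chi=\sum_{i=0}^na_iz^i$ up to scale. Let $Z\subset\PP^n\times\PP^1$ be the divisor $\chi(z)=0$, of bidegree $(1,n)$. The projection $\mathrm{pr}:Z\to\PP^n$ is finite and flat of degree $n$. Hence
\[
\Ec_k=\mathrm{pr}_*\Oc_Z(k,-k),\qquad k\geq1,
\]
is a vector bundle of rank $n$. Push forward the sequence
\[
0\to\Oc(k-1,-k-n)\to\Oc(k,-k)\to\Oc_Z(k,-k)\to0.
\]
On $\PP^1$ we have $h^0(\Oc(-s))=0$ and $h^1(\Oc(-s))=s-1$ for $s\geq1$. We obtain
\begin{equation}\label{eq:seq}
0\to\Ec_k\to\Oc(k-1)^{\oplus(n+k-1)}\to\Oc(k)^{\oplus(k-1)}\to0.
\end{equation}
In particular, $\Ec_1$ is trivial. The multiplication map $\Ec_1^{\otimes\ell}\to\Ec_\ell$ is surjective because $\mathrm{pr}$ is finite. Thus $\Ec_\ell$ is globally generated.

For $0\leq t<n$, put $g_t=\sum_{i>t}a_iz^{i-t-1}$. On $Z$ we have $zg_t=-\sum_{i\leq t}a_iz^{i-t}$, which is regular at $z=\infty$. Since $g_t$ is linear in the $a_i$, it is a section of $\Oc_Z(1,-1)$. Therefore
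\[
s_y=F\Bigl(\sum_{t=0}^{n-1}g_ty_t\Bigr)
\]
is a global section of $\Ec_\ell$.

Let $\chi$ be monic of degree $n$ with distinct roots $\lambda_j$, and let the $c_j$ solve the linear equations in~\eqref{eq:decomp}. The identity $\chi(z)/(z-\lambda_j)=\sum_tg_t(\lambda_j)z^t$ gives
\[
\sum_tg_t(\lambda_j)y_t=\chi'(\lambda_j)c_j.
\]
Thus $s_y$ vanishes at $\chi$ exactly when $F(c_j)=0$ for all $j$. On the open set of such $\chi$, the zeros of $s_y$ are precisely the node polynomials of $y$.

\smallskip\noindent\emph{Step 2: the upper bound.}
A generic section of a globally generated bundle of rank $n$ on $\PP^n$ has finitely many zeros, and their number is the top Chern number~\cite[Chapter~5]{EH}. An isolated zero of $n$ holomorphic equations in $n$ unknowns persists under small perturbations. So no section has more isolated zeros than this number. By~\eqref{eq:seq}, the top Chern number of $\Ec_\ell$ is
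\[
\operatorname*{Res}_{x=0}\frac{(1+(\ell-1)x)^{n+\ell-1}}{(1+\ell x)^{\ell-1}}\,\frac{dx}{x^{n+1}}
=\operatorname*{Res}_{u=0}\frac{1}{(1+u)^{\ell-1}(1-(\ell-1)u)}\,\frac{du}{u^{n+1}},
\]
where $u=x/(1+(\ell-1)x)$. This is $N_\ell(n)$. A generic $y$ therefore has at most $N_\ell(n)$ decompositions.

\smallskip\noindent\emph{Step 3: a model problem.}
Let $2\leq k\leq\ell$. Suppose that $F(\rho\beta-\alpha)$, as a polynomial in $\rho$, has $\ell$ distinct nonzero roots. This holds for generic $\alpha,\beta\in\C^p$. We claim that the sequence $(\alpha,0,\ldots,0,\beta)$ of length $k$ has $(k-1)\binom\ell k$ nondegenerate decompositions with nonzero nodes.

Take distinct nonzero nodes $\mu_1,\ldots,\mu_k$. Put $\psi=\prod_i(z-\mu_i)$ and $\kappa=\psi(0)$. The polynomial $\psi(z)/(z-\mu_i)$ is monic with constant term $-\kappa/\mu_i$, so the amplitudes $b_i$ are given by
\[
\psi'(\mu_i)b_i=\beta-(\kappa/\mu_i)\alpha.
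\]
Hence $F(b_i)=0$ exactly when $\rho_i=\mu_i/\kappa$ is a root of $F(\rho\beta-\alpha)$. Choose a set $\{\rho_1,\ldots,\rho_k\}$ of roots. For $\mu_i=\kappa\rho_i$, the condition $\psi(0)=\kappa$ reads
\[
\kappa^{k-1}=\frac{(-1)^k}{\rho_1\cdots\rho_k},
\]
which has $k-1$ solutions. The set of nodes determines both $\kappa$ and the set of roots, so the resulting decompositions are distinct. The roots $\rho_i$ are simple, and $\mu\mapsto\rho$ is a signed monomial map whose exponent matrix has determinant $1-k\neq0$. The decompositions are thus nondegenerate.

\smallskip\noindent\emph{Step 4: the lower bound.}
We use induction on $n$. The empty sequence has one decomposition, and $N_\ell(1)=0$. For $n\geq2$, choose generic $y_0,\ldots,y_{n-2}$ and $\beta$. Put $y_{n-1}=L\beta$ with $L>0$ large.

Fix $2\leq k\leq\min\{\ell,n\}$ and put $\eps=L^{-1/(k-1)}$. We seek a decomposition consisting of $n-k$ terms $(\lambda_j,c_j)$ and $k$ terms
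\[
\bigl(\mu_i/\eps,\ (\eps/\mu_i)^{n-k}b_i\bigr).
\]
The system~\eqref{eq:decomp} is equivalent to $F(c_j)=F(b_i)=0$ together with
\begin{align*}
\sum_j\lambda_j^tc_j+\sum_i(\eps/\mu_i)^{n-k-t}b_i&=y_t&&(0\leq t<n-k),\\
\eps^s\sum_j\lambda_j^{n-k+s}c_j+\sum_i\mu_i^sb_i&=\eps^sy_{n-k+s}&&(0\leq s<k).
\end{align*}
For $s=k-1$ the right side is $\beta$. The system is therefore holomorphic at $\eps=0$ wherever all $\mu_i\neq0$. At $\eps=0$ it says that $\{(\lambda_j,c_j)\}$ decomposes $(y_0,\ldots,y_{n-k-1})$ and that $\{(\mu_i,b_i)\}$ decomposes $(\alpha,0,\ldots,0,\beta)$, where
\begin{equation}\label{eq:alpha}
\alpha=y_{n-k}-\sum_j\lambda_j^{n-k}c_j.
\end{equation}

By induction, the first problem has $N_\ell(n-k)$ nondegenerate solutions. For each of them $\alpha$ is generic, since $y_{n-k}$ is chosen independently of the earlier data. Step~3 then gives $(k-1)\binom\ell k$ nondegenerate solutions of the second problem. The full Jacobian at $\eps=0$ is block triangular. By the implicit function theorem, all these solutions continue to distinct nondegenerate decompositions of $y$ for large $L$.

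Exactly $k$ of their nodes tend to infinity with $L$, so different values of $k$ give different decompositions. By~\eqref{eq:rec}, we have found $N_\ell(n)$ in total. They persist for all data near $y$, and some of these data are generic. This proves~(a).

\smallskip\noindent\emph{Step 5: quadratic forms.}
By~\eqref{eq:seq}, $\Ec_2$ is a subbundle of $\Oc(1)^{\oplus(n+1)}$. The zero set of $s_y$ is therefore defined by linear equations. This gives the first assertion of~(b).

Let $n$ be odd. By~(a), $\sigma_{n-1}$ is dominant and $\sigma_n$ is not. Adjoin the term $(1/\eps,\eps^{n-1}b)$, with $F(b)=0$, to a generic point of $\mathcal D_{n-1}$. As $\eps\to0$, the limiting effect on the data is to add $b$ to $y_{n-1}$ and to change nothing else. The limiting map has rank $(n-1)p+(p-1)$ at a generic point, and the rank is at least this large for small $\eps\neq0$. Thus the image of $\sigma_n$ has dimension $np-1$, and its generic fiber has dimension one. This proves~(b).
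\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For (i), the disconnected case follows from Lemma~\ref{lem:prony}. A tree provides only $n(n+m-1)<d$ measurements.

For (ii), take $F=F_C$, viewed as a form on $\C^\Omega$. Since $r=\min\{n,m\}$, the conditions $\det Q\neq0$ and $\rank W=r$ are open and dense. By Lemma~\ref{lem:rankone}, formula~\eqref{eq:modal} identifies $\Theta^\circ$ with a dense open subset of $\mathcal D_n$, and $\Psi_{n-1}$ with $\sigma_n$. If $N_\ell(n)>0$, Proposition~\ref{prop:count}(a) shows that this map is dominant of degree $N_\ell(n)$. If $N_\ell(n)=0$, its image has smaller dimension than $\Theta$, and $\nu(n-1)=\infty$.

We turn to (iii). Every cycle is a sum of chordless cycles modulo two, as one sees by splitting along chords. So $G$ has two distinct chordless cycles $C_1,C_2$, which we label so that $|C_1|\geq|C_2|$. Since $C_1$ is chordless, $C_2$ has a vertex $v$ outside $C_1$.

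Drop the normalization of the first row of $Q$. Each vertex of $G$ then carries a free vector in $\C^n$, which is a row of $Q$ or a column of $W$. Let $x$ be the vector at $v$, and let $a,b$ be the vectors at its neighbors on $C_2$. Fix generic values of $\lambda$ and of all vectors other than $x$, and put $\chi=\prod_j(z-\lambda_j)$. Let $\Sigma_1$ and $\Sigma_2(x)$ be the sets of node polynomials of the data on $C_1$ and on $C_2$, for the forms $F_{C_1}$ and $F_{C_2}$. The set $\Sigma_1$ does not depend on $x$. By Lemma~\ref{lem:rankone}, the data on $C_1$ come from a generic point of the corresponding $\mathcal D_n$.

Suppose that $\nu(n-1)\neq1$. By (F2), for generic $x$ there is a second solution in $\Theta^\circ$. Its characteristic polynomial $\widetilde\chi_x$ lies in $\Sigma_1\cap\Sigma_2(x)$, and its amplitudes have no zero entries. Moreover $\widetilde\chi_x\neq\chi$, because the nodes and the data determine the amplitudes, and hence the pair.

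We claim that one of these polynomials, say $\widetilde\chi$, lies in $\Sigma_2(x)$ for a Zariski-dense set of $x$. This is clear if $\Sigma_1$ is finite. Otherwise Proposition~\ref{prop:count} shows that $|C_1|=4$, that $n$ is odd, and that $\Sigma_1$ lies on a line. Then $|C_2|=4$ too. The set $\Sigma_2(x)$ contains the two points $\chi,\widetilde\chi_x$ of that line, so it contains $\Sigma_1$ by Proposition~\ref{prop:count}(b). The claim follows.

Let $\mathsf V=(\lambda_j^t)_{0\leq t<n,\,j\in[n]}$, define $\widetilde{\mathsf V}$ in the same way from $\widetilde\chi$, and put $E=\widetilde{\mathsf V}^{-1}\mathsf V$. On each edge, $E$ converts the $n$ amplitude entries for $\chi$ into those for $\widetilde\chi$. The two edges of $C_2$ at $v$ occur in different monomials of $F_{C_2}$. The converted entries on its other edges are nonzero and independent of $x$. The condition $\widetilde\chi\in\Sigma_2(x)$ therefore has the form
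\[
\Delta_1E\diag(a)x=\Delta_2E\diag(b)x
\]
with fixed invertible diagonal matrices $\Delta_1,\Delta_2$. As it holds for a dense set of $x$,
\[
E\diag(a_j/b_j)=\Delta_1^{-1}\Delta_2E.
\]
The ratios $a_j/b_j$ are distinct, so each row of the invertible matrix $E$ has exactly one nonzero entry. Each column of $\mathsf V=\widetilde{\mathsf V}E$ is then proportional to a column of $\widetilde{\mathsf V}$. Since $n\geq2$, the nodes coincide. This contradicts $\widetilde\chi\neq\chi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:real}]
Nonreal solutions occur in conjugate pairs. If the total number is even, the true pair cannot be the only real solution. This proves~(i).

For (ii), real pairs correspond to decompositions that are invariant under conjugation. Apply Step~4 of the proof of Proposition~\ref{prop:count} with real data. Since $N_3(1)=0$, all nine decompositions arise from $k=2$. By Step~3, they are indexed by two choices. The first is a two-element set $S$ of roots of $F(\rho y_1-y_0)$. The second is a two-element set of roots of $F(\rho\beta-\alpha_S)$, where $\alpha_S$ is given by~\eqref{eq:alpha}. By uniqueness in the implicit function theorem, a decomposition is invariant under conjugation exactly when both sets are.

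Choose real $\alpha_0,\beta_0$ so that the entries of $\rho\beta_0-\alpha_0$ are $\rho,\rho-1,\rho+1$ on the odd edges of the cycle and $1,1,\delta$ on the even edges. Then
\[
F(\rho\beta_0-\alpha_0)=\rho^3-\rho-\delta.
\]
This cubic has simple nonzero roots for $\delta=1/10$ and for $\delta=1$. Three are real in the first case and one in the second.

Take generic $y_0$ near $\alpha_0$, generic $y_1$ and $\beta$ near $\beta_0$, and generic $y_2$ near a large multiple of $\alpha_0$. For each invariant $S$, the vector $\alpha_S$ is real and close in direction to $\alpha_0$. Both cubics then have as many real roots as $\rho^3-\rho-\delta$. So nine decompositions are invariant in the first case, and exactly one in the second.

These counts persist for nearby real data. Outside a proper subvariety of the data, the nine decompositions are exactly the solutions in $\Theta$. In each case at least one is real, so the preimage in $\Theta_\R$ of this open set of data is open and nonempty.
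\end{proof}

\section{Proof of the least-squares result}

\begin{proof}[Proof of Theorem~\ref{thm:minima}]
Step~5 of the proof of Theorem~\ref{thm:lower} gives an open set $\mathcal U_0\subset\Theta_\R$ and, for $\theta\in\mathcal U_0$, other solutions $\theta_1,\ldots,\theta_{R-1}$ that depend continuously on $\theta$. By Theorem~\ref{thm:step}, we may shrink $\mathcal U_0$ so that all its points are globally identifiable at horizon $T+1$.

Fix one $\theta\in\mathcal U_0$. The map $\Psi_T$ is injective near each $\theta_s$. Choose disjoint closed coordinate balls $B_s^0$, centered at the $\theta_s$ and avoiding $\theta$, on which it is injective. After shrinking $\mathcal U_0$ around $\theta$, the balls avoid $\mathcal U_0$, and there are $\delta,c>0$ such that, for all $\theta\in\mathcal U_0$ and all $s$, we have $\theta_s\in B_s^0$ and
\[
\min_{\partial B_s^0}\|\Psi_T-\Psi_T(\theta)\|_2^2\geq\delta,\qquad
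\|y_t(\theta_s)-y_t(\theta)\|_2^2\leq c^t\quad(t\geq1).
\]

For $0<\eps<1$, let $\phi(A,X)=(\eps A,X)$. This diffeomorphism satisfies $y_t\circ\phi=\eps^ty_t$, so it preserves global identifiability. Put $\mathcal U=\phi(\mathcal U_0)$ and $B_s=\phi(B_s^0)$. Assume $c\eps^2\leq1/2$. For the true pair $\phi(\theta)$ and every $H>T$,
\[
\min_{\partial B_s}\mathcal L_H\geq\delta\eps^{2T},\qquad
\mathcal L_H(\phi(\theta_s))\leq\sum_{t>T}(c\eps^2)^t\leq2(c\eps^2)^{T+1}.
\]
Fix $\eps$ so small that the second bound is below the first. This choice does not depend on $H$ or $\theta$. The minimum over the compact set $B_s$ is then attained in its interior. It is positive because the only zero of $\mathcal L_H$ is $\phi(\theta)\notin B_s$.
\end{proof}

\end{document}
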